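# Optimal acceleration of Bregman gradient methods for the logarithmic barrier and other power kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman gradient method minimizes a convex function that is $L$-smooth relative to a kernel at the rate $LR/N$, where $N$ counts gradient evaluations and $R$ is the initial Bregman divergence. No faster rate holds for all kernels at once. Whether one holds for the logarithmic barrier, the kernel of Poisson inverse problems and D-optimal design, has remained open. We prove that the optimal dimension-free rate for this kernel is $LR/N^{3/2}$. More generally, for the separable kernel with derivative $-s^{-q}$, $q>0$, the optimal exponent is $(2q+1)/(q+1)$. The upper bound is attained by an explicit algorithm that needs neither $R$ nor the horizon. The lower bound applies to every randomized algorithm, even one that knows the kernel. For the logarithmic barrier, a second tuning of the algorithm gives the rate $LR(1+R)/N^2$ when $R$ is known.

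**Keywords:** Relative smoothness · Mirror descent · Acceleration · Oracle complexity · Poisson likelihood.

## 1 Introduction

The Bregman gradient method, or mirror descent, goes back to Nemirovski and Yudin (1983). It minimizes a convex function $f$ by the iteration
$$\nabla h(x^{k+1})=\nabla h(x^k)-\gamma\nabla f(x^k),$$
where the kernel $h$ is a strictly convex function selected by the user. Birnbaum et al. (2011), Bauschke et al. (2017) and Lu et al. (2018) showed that its analysis does not require a Lipschitz gradient. It is enough that $f$ be *$L$-smooth relative to $h$*, meaning that $Lh-f$ is convex. After $N$ iterations from $x^{\rm init}$, the error is then $O(LR/N)$, where $x^\star$ is a minimizer and
$$R:=D_h(x^\star,x^{\rm init}),\qquad D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

We study the power kernels on the positive orthant,
$$h(x)=\sum_{i=1}^d\varphi(x_i),\qquad \varphi'(s)=-s^{-q},\qquad q>0 .\tag{1}$$
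They include the negative Tsallis entropies ($q<1$) and the inverse power barriers ($q>1$). The case $q=1$ is the logarithmic barrier, also called Burg's entropy. It underlies two of the original applications of relative smoothness: Poisson inverse problems (Bauschke et al., 2017) and D-optimal design (Lu et al., 2018).

For the Euclidean kernel, the method of Nesterov (1983) improves the rate to $LR/N^2$. Auslender and Teboulle (2006) extended it to Bregman steps, assuming that $f$ is smooth and $h$ is strongly convex in a common norm. Acceleration under relative smoothness alone was raised as a question by Bauschke et al. (2017), Lu et al. (2018) and Teboulle (2018).

Hanzely et al. (2021) obtained faster rates under a triangle scaling inequality, which the logarithmic barrier does not satisfy. Their adaptive method often behaves like $N^{-2}$ for this kernel, but its guarantee contains a gain that is only known after the run. Dragomir et al. (2022) proved that $LR/N$ is optimal for Bregman first-order methods when the kernel is constructed together with the hard function. This leaves the question open for each given kernel. For the Shannon entropy on the simplex, Aguirre and Ostrovskii (2026) answer it negatively, up to a logarithmic factor.

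We determine the answer for all the kernels (1). Set
$$p:=\frac{2q+1}{q+1}\in(1,2),$$
so that $p=3/2$ for the logarithmic barrier.

Our first contribution is an algorithm (Section 2.2) whose error is $O(LR/N^{p})$, with a constant depending only on $q$ (Section 3.2). As far as we know, no dimension-free guarantee better than $O(LR/N)$ was available for any of these classes. For $q=1$, another choice of the design parameters gives an a priori bound of order $LR(1+R)/N^2$ (Section 3.3).

Our second contribution is a matching lower bound $\Omega(LR/N^p)$ for all randomized algorithms (Section 3.4). The logarithmic barrier therefore admits acceleration, but not the Euclidean rate $LR/N^2$. Section 3.5 covers minima on the boundary, Section 4 treats the two applications, and Section 5 contains the proofs. We do not consider constraints other than positivity, and we have not optimized the numerical constants.

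**Notations.** $\mathsf X:=(0,\infty)^d$, and $\mathbf 1$ is the vector of ones. We write $a\wedge b:=\min(a,b)$ and $a_+:=\max(a,0)$, with the convention $0^{-1/q}=+\infty$. Superscripts index iterates and subscripts index coordinates. The scalar divergence $D(s,t):=\varphi(s)-\varphi(t)-\varphi'(t)(s-t)$ is nonnegative and convex in $s$. For $s,t,\theta>0$,
$$D(\theta s,\theta t)=\theta^{1-q}D(s,t),\qquad D(s,t)+D(t,s)=(t^{-q}-s^{-q})(s-t).\tag{2}$$

## 2 Bregman gradient methods for power kernels

### 2.1 Relative smoothness on the orthant

We minimize $f$ over $\mathsf X$ under the following assumptions.

**A1.** The kernel $h$ is given by (1). The function $f:\mathsf X\to\mathbb R$ is convex and differentiable, and $Lh-f$ is convex for a known $L>0$.

**A2.** The function $f$ has a minimizer $x^\star\in\mathsf X$.

Assumption A2 is removed in Section 3.5. For $g\in\mathbb R$ and $u>0$, define
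$$\Gamma(g,u):=\sup_{t>0}\{g\,(t-u)-D(t,u)\}\ \ge 0 .$$

**Proposition 1.** *Assume A1.*

1. *For all $x,y\in\mathsf X$ and all $i$, $\ \partial_if(y)\le\partial_if(x)+Lx_i^{-q}$.*
2. *Assume also A2. Let $y\in\mathsf X$ and $g:=\nabla f(y)/L$. Then $-y_i^{-q}\le g_i\le (x_i^\star)^{-q}$ for all $i$, and*
$$f(x^\star)\ge f(y)+\langle\nabla f(y),x^\star-y\rangle+L\sum_{i=1}^d\Gamma(g_i,x_i^\star).\tag{3}$$

See Section 5.1 for the proof. By the first item, a single gradient bounds all the others from above. This uses the finiteness of $\varphi'$ at infinity, which fails for the Shannon entropy. Inequality (3) is the Bregman cocoercivity of Dragomir et al. (2021, Lemma 3), applied at $x^\star$.

### 2.2 Momentum within the Bregman gradient method

#### 2.2.1 The plain and the accelerated steps

With step size $1/(2L)$, the Bregman gradient method maps $x$ to the point $x^+$ given by
$$(x_i^+)^{-q}=x_i^{-q}+\partial_if(x)/(2L).\tag{4}$$
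By Proposition 1, the right-hand side is positive.

The scheme of Auslender and Teboulle (2006) carries two points $x$ and $v$. It evaluates the gradient at $y=(1-\tau)x+\tau v$, takes a long Bregman step from $v$ to $v^+$, and sets $x^+=(1-\tau)x+\tau v^+$. Its analysis requires $D_h(x^+,y)=O(\tau^2)D_h(v^+,v)$.

For a power kernel, this holds on the coordinates where $v_i$ and $v_i^+$ are at most a constant multiple of $x_i$. It can fail on the others. For example, when $q=1$ and $x_i\to0$, the divergence $D(x_i^+,y_i)$ tends to $D(v_i^+,v_i)$, whatever the value of $\tau$.

#### 2.2.2 A clipped accelerated algorithm

Algorithm 1 updates these two kinds of coordinates differently. It uses the constant $c:=4^{-q}/8$ and the function
$$\chi(\sigma):=\begin{cases}-1&\text{if }\sigma<-2,\\ \sigma+c\sigma^2&\text{otherwise.}\end{cases}$$

> **Algorithm 1: clipped accelerated Bregman gradient method.**
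>
> **Data:** $x^{\rm init}\in\mathsf X$, an integer $J\ge1$, an increasing positive sequence $(A_k)_{k\ge0}$, and a sequence $(M_k)_{k\ge0}$ in $[1,\infty)$.
>
> **Result:** the sequence $(x^k)_{k\ge0}$.
>
> Apply (4) $J$ times from $x^{\rm init}$, and let $x^0=v^0$ be the result.
>
> For $k=0,1,\dots$, set $\gamma_k:=A_{k+1}-A_k$ and $\tau_k:=(1+M_k)\gamma_k/A_{k+1}$, and do the following.
>
> 1. Compute $\bar g:=\nabla f(M_kv^k/4)/L$. For each $i$, set
> $$w_i:=v_i^k\wedge\max\{2x_i^k,\ 4M_k^{-1}(\bar g_i)_+^{-1/q}\}.$$
> 2. Set $y:=(1-\tau_k)x^k+\tau_kw$ and compute $g:=\nabla f(y)/L$.
> 3. For each $i$ with $w_i\le2x_i^k$, set
> $$v_i^{k+1}:=\big(\max\{w_i^{-q}+\gamma_kg_i,\ (4x_i^k)^{-q}\}\big)^{-1/q},\qquad x_i^{k+1}:=(1-\tau_k)x_i^k+\tau_kv_i^{k+1}.$$
> 4. For each $i$ with $w_i>2x_i^k$, set $\zeta_i:=M_kw_i/4$ and
> $$v_i^{k+1}:=\big(w_i^{-q}+\gamma_k\zeta_i^{-q}\chi(\zeta_i^qg_i)\big)^{-1/q},\qquad x_i^{k+1}:=y_i .$$

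Line 3 is the usual accelerated step, capped at $4x_i^k$. Line 4 does not pass the new value of $v_i$ on to $x_i$, so it needs no comparison between the two divergences. The resulting error is absorbed by the correction $\chi$. Line 1 ensures that the argument of $\chi$ is at most $2$. An iteration costs two gradients and $O(d)$ other operations.

Truncated gradients were used in accelerated methods for packing linear programs by Allen-Zhu and Orecchia (2019). Corrections of the form $\sigma+c\sigma^2$ are familiar from second-order regret bounds (Hazan and Kale, 2010).

## 3 Nonasymptotic upper and lower bounds

### 3.1 A general result

Define $\kappa_q:=q\,16^{-q}\,2^{-1/q}/384$ and
$$V_k:=\frac{A_k}{L}\big(f(x^k)-f(x^\star)\big)+D_h(x^\star,v^k)+M_kD_h(x^k,v^k).$$
The first two terms form the standard Lyapunov function of accelerated methods. The third acts as a kinetic energy.

**Theorem 2.** *Assume A1 and A2. Suppose that $A_0\le J/2$ and that, for all $k\ge0$,*
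$$\tau_k\le\tfrac12,\qquad(1-\tau_k)M_{k+1}\le M_k,\qquad4^{q+1}\gamma_k\tau_k\le1 .\tag{5}$$
*Suppose also that one of the following conditions holds:*

- *(a) $\gamma_k\le\kappa_qM_k^q$ for all $k$;*
- *(b) $q=1$ and $M_k\ge6(1+R)$ for all $k$.*

*Then Algorithm 1 is well defined and $V_{k+1}\le V_k\le R$ for all $k$. In particular,*
$$f(x^k)-f(x^\star)\le LR/A_k .$$
*Under (b), we always have $v^k\le2x^k$ coordinatewise, so Line 1 returns $w=v^k$ and its gradient need not be computed.*

*Sketch of proof.* The full argument is in Section 5.2.1. By (3), the increment of $V_k$ is at most a sum of one-dimensional terms. Each update of $v_i$ is a Bregman step with a modified derivative $g_i+e_i$, where $e_i\ge0$.

This modification pushes $v_i$ down towards $x_i$, which releases kinetic energy of order $\gamma_ke_iM_kv_i$. It also costs at most $\gamma_ke_ix_i^\star$ in the term $D_h(x^\star,v^k)$. That cost matters only when $x_i^\star$ is at least of order $M_kv_i$, and in this case it is covered by $\Gamma(g_i,x_i^\star)$. Under (a), the released energy pays for the error of Line 4. ∎

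If $A_k$ grows polynomially, then $\tau_k$ is of order $M_k/k$. Conditions (5) and (a) then allow a step size of order $(k/M_k)\wedge M_k^q$. The next section balances these two terms.

### 3.2 An anytime tuning for an $\epsilon^{-1/p}$-complexity

**Proposition 3** (application of Theorem 2). *Assume A1 and A2. Set $k_0:=8^{1+1/q}$ and $\eta:=(\kappa_q\wedge k_0^{-p})/2$. Run Algorithm 1 with*
$$J=1,\qquad A_k=\eta\,(k+k_0)^p,\qquad M_k=(k+1+k_0)^{1/(q+1)} .$$
*For every $K\ge0$, the point $x^K$ is computed from $2K+1$ gradients and satisfies*
$$f(x^K)-f(x^\star)\le\frac{LR}{\eta\,(K+k_0)^p}.$$

The conditions of Theorem 2 are checked in Section 5.2.2. For the logarithmic barrier, accuracy $\epsilon\le LR$ is thus reached with $O((LR/\epsilon)^{2/3})$ gradients, against $O(LR/\epsilon)$ for the Bregman gradient method.

### 3.3 A tuning for an $\epsilon^{-1/2}$-complexity

**Proposition 4** (application of Theorem 2). *Assume A1 and A2 with $q=1$, and let $\bar R\ge R$. Set $M:=6(1+\bar R)$. Run Algorithm 1 with*
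$$J=\lceil M\rceil,\qquad A_k=\frac{(k+8M)^2}{128M},\qquad M_k=M .$$
*For every $K\ge0$, the point $x^K$ is computed from $K+J$ gradients and satisfies*
$$f(x^K)-f(x^\star)\le\frac{768\,LR\,(1+\bar R)}{(K+J)^2}.$$

This is also proved in Section 5.2.2. When $\bar R=R\ge1$, the second tuning is the better one for accuracies $\epsilon$ below the order of $L/R^2$. We do not claim that its dependence on $R$ is optimal. The next result shows, however, that the factor $1+\bar R$ cannot simply be dropped.

### 3.4 A matching lower bound

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree on a neighborhood of $x$. The value-and-gradient oracle is local. We allow an algorithm to query arbitrary points of $\mathsf X$, to output any point of $\mathsf X$, and to use randomness and unlimited computation. It knows $h$, $L$ and $R$. Set $C_q:=5+(4+84\cdot3^q)/q$.

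**Theorem 5.** *Let $q,L>0$, $N\ge1$, $d\ge3072(N+1)^5$ and $x^{\rm init}=\mathbf 1$. There is a finite family of functions satisfying A1 and A2, with a common value $R>0$, that has the following property. For every randomized algorithm making at most $N$ calls to a local oracle, there is an $f$ in the family for which the output $\hat x$ satisfies*
$$\mathbb P\left(f(\hat x)-f(x^\star)\ge\frac{LR}{4\cdot16^q\,C_q\,(N+1)^p}\right)\ge\frac12 .$$

The proof is given in Section 5.2.3. Its starting point is the classical smoothed maximum of shifted coordinates (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). In our construction, the smoothing width at a coordinate of size $s$ is proportional to $s^{q+1}$. An extra term hides all information from queries that raise many coordinates at once.

By Proposition 3 and Theorem 5, the minimax value of $\mathbb E[f(\hat x)-f(x^\star)]/(LR)$ over all dimensions is $\Theta(N^{-p})$, with constants depending only on $q$. The exponent increases from $1$ to $2$ as $q$ ranges over $(0,\infty)$. For $q=1$, the hard functions have $R$ of order $N^{3/2}$, which is consistent with Proposition 4.

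### 3.5 Minima on the boundary

For $\lambda\in(0,L]$, define
$$f_\lambda:=f+\lambda D_h(\cdot,x^{\rm init}),\qquad B_\lambda:=\inf_{u\in\mathsf X}\big\{f(u)-\inf f+\lambda D_h(u,x^{\rm init})\big\}.$$

**Proposition 6** (application of Theorem 2). *Assume A1 and $\inf f>-\infty$. Then $f_\lambda$ satisfies A1 with constant $2L$, and it has a minimizer $x_\lambda\in\mathsf X$ with $D_h(x_\lambda,x^{\rm init})\le B_\lambda/\lambda$. If Algorithm 1 is run on $f_\lambda$ under the conditions of Theorem 2, then*
$$A_K\ge2L/\lambda\quad\Longrightarrow\quad f(x^K)-\inf f\le2B_\lambda .$$

See Section 5.2.4 for the proof.

## 4 Poisson likelihood and D-optimal design

Let $q=1$, and consider the minimization over the probability simplex of one of the functions
$$F(x)=-\sum_{j=1}^nY_j\log\langle a_j,x\rangle,\qquad F(x)=-\log\det\Big(\sum_{i=1}^dx_ib_ib_i^T\Big).$$

In the first, $Y_j>0$ and the $a_j$ are nonzero vectors with nonnegative entries. This problem covers the estimation of mixture weights and, after a rescaling, Poisson linear inverse problems. Assumption A1 holds with $L=\nu:=\sum_jY_j$ (Bauschke et al., 2017). The second function is the D-optimal design criterion for vectors $b_i$ spanning $\mathbb R^\nu$, and A1 holds with $L=1$ (Lu et al., 2018).

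Both functions are nonincreasing in each coordinate and satisfy $F(tx)=F(x)-\nu\log t$. Set $f(x):=F(x)+\nu\langle\mathbf 1,x\rangle$. With $t:=\langle\mathbf 1,x\rangle$, we have
$$f(x)=F(x/t)+\nu(t-\log t).$$
Hence normalizing an $\epsilon$-minimizer of $f$ on $\mathsf X$ gives an $\epsilon$-minimizer of $F$ on the simplex.

Let $\epsilon\le L$, and choose
$$x^{\rm init}=\mathbf 1/d,\qquad\delta=\frac{\epsilon}{8\nu},\qquad\Lambda=d\log\frac1\delta,\qquad\lambda=\frac{\epsilon}{4\Lambda}.$$
For $x$ in the open simplex, the point $u=(1-\delta)x+\delta x^{\rm init}$ satisfies $f(u)\le f(x)+2\nu\delta$ and $D_h(u,x^{\rm init})\le\Lambda$. Thus $B_\lambda\le\epsilon/2$, and we may take $\bar R=2\Lambda$. By Propositions 3, 4 and 6, accuracy $\epsilon$ is reached with
$$O\Big((L\Lambda/\epsilon)^{2/3}\ \wedge\ \Lambda\sqrt{L/\epsilon}\Big)$$
gradients, whatever the conditioning of the data. The corresponding bound for the Bregman gradient method is $O(L\Lambda/\epsilon)$.

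Multiplicative algorithms, which exploit more than relative smoothness, need $O(\nu\log d/\epsilon)$ gradients on these problems (Zhao, 2022). Our bound improves on theirs only at high accuracy.

## 5 Proofs

Replacing $f$ by $f/L$, we take $L=1$ in Sections 5.1 and 5.2.1. Under A1, for all $x,y,t\in\mathsf X$,
$$f(y)+\langle\nabla f(y),t-y\rangle\le f(t)\le f(x)+\langle\nabla f(x),t-x\rangle+D_h(t,x).\tag{6}$$

### 5.1 Proof of Section 2

**Proof of Proposition 1.** In (6), let $t$ be obtained by adding $s>0$ to the $i$-th coordinate of $x$. Since $\varphi$ is decreasing, $D_h(t,x)\le s\,x_i^{-q}$. Dividing by $s$ and letting $s\to\infty$ proves the first item.

Under A2, $\nabla f(x^\star)=0$. The bounds on $g_i$ follow by applying the first item to $y$ and $x^\star$ in both orders. Finally, (6) with $x=x^\star$ gives
$$f(x^\star)\ge f(y)+\langle g,x^\star-y\rangle+\sum_i\{g_i(t_i-x_i^\star)-D(t_i,x_i^\star)\}.$$
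Taking the supremum over $t$ yields (3). ∎

### 5.2 Proofs of Section 3

#### 5.2.1 Proof of Theorem 2

We use two forms of the three-point identity. If $w,v^+>0$ and $(v^+)^{-q}=w^{-q}+\gamma\tilde g$, then for every $t>0$,
$$D(t,v^+)-D(t,w)=\gamma\tilde g\,(t-v^+)-D(v^+,w)=\gamma\tilde g\,(t-w)+D(w,v^+).\tag{7}$$

**Step 1. Initialization.** For one step of (4), inequality (6) and the first form of (7) give
$$\tfrac12\big(f(x^+)-f(t)\big)+D_h(t,x^+)\le D_h(t,x),\qquad t\in\mathsf X .$$
The choice $t=x$ shows that $f$ does not increase. Summing over the $J$ steps with $t=x^\star$, and using $A_0\le J/2$ and $x^0=v^0$, we get $V_0\le R$.

**Step 2. Reduction to one coordinate.** Assume that $x^k,v^k\in\mathsf X$ and $V_k\le R$. Write $A,A^+,M,\gamma,\tau$ for $A_k,A_{k+1},M_k,\gamma_k,\tau_k$, and set $\bar M:=M/(1-\tau)$. By (5), $M_{k+1}\le\bar M\le2M$.

Fix a coordinate. Denote by $u,x,v,w,y,g,\bar g,x^+,v^+$ the corresponding entries of $x^\star,x^k,v^k,w,y,g,\bar g,x^{k+1},v^{k+1}$. Line 3 always gives $v^+\in(0,\infty)$, and Step 6 shows the same for Line 4. Define
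$$E(t):=D(u,t)+MD(x,t),\qquad z(t):=t+M(t-x).$$

Bound $f(x^{k+1})$ from above and $f(x^k)$ from below by (6), linearizing at the point of Line 2. Bound $f(x^\star)$ from below by (3). This shows that $V_{k+1}-V_k$ is at most the sum over the coordinates of $\Delta+E(w)-E(v)$, where
$$\Delta:=g\,(A^+x^+-Ax-\gamma u)-\gamma\Gamma(g,u)+A^+D(x^+,y)+D(u,v^+)+\bar MD(x^+,v^+)-E(w).$$
It therefore suffices to prove $E(w)\le E(v)$ and $\Delta\le0$.

Define $\tilde g$ by $(v^+)^{-q}=w^{-q}+\gamma\tilde g$, and set $e:=\tilde g-g$. Since $A^+\tau=(1+M)\gamma$, we have, for every $t$,
$$A^+\big((1-\tau)x+\tau t\big)-Ax=\gamma z(t),\qquad(u-t)+M(x-t)=u-z(t).\tag{8}$$

**Step 3. Line 1.** We have $w\le v$ and $E'(t)=\varphi''(t)(z(t)-u)$. Suppose that $w<v$. Then $\bar g>0$ and $w=\max\{2x,4\bar g^{-1/q}/M\}$. Proposition 1 gives $u\le\bar g^{-1/q}$. Hence $z(t)\ge Mt/2\ge u$ for all $t\ge w$, and so $E(w)\le E(v)$.

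**Step 4. Consequences of (b).** For $q=1$, $D(s,t)=s/t-1-\log(s/t)$. All the terms of $V_k$ are nonnegative, so under (b)
$$D(x,v)\le R/M<1/6<D(1,2).$$
This forces $v\le2x$. Thus $w=v$, and Line 4 is not used. Moreover, $u/(2v)-1\le D(u,v)\le R$, which gives
$$u\le4(1+R)x\le Mx .\tag{9}$$

**Step 5. Line 3.** Here $w\le2x$, $v^+\le4x$ and $e\ge0$. By convexity, $\bar MD(x^+,v^+)\le MD(x,v^+)$. We apply the first form of (7) with $t=u$ and $t=x$, and then (8) with $t=v^+$. This yields
$$\Delta\le\gamma\big\{e\,(u-z(v^+))-\Gamma(g,u)\big\}+\big\{A^+D(x^+,y)-(1+M)D(v^+,w)\big\}.\tag{10}$$

For $\theta\in[0,1]$, the point $w_\theta:=w+\theta(v^+-w)$ is at most $4x$. Hence $(1-\tau)x+\tau w_\theta\ge w_\theta/4$. Since $\varphi''(s)=qs^{-q-1}$, Taylor's formula gives
$$D(x^+,y)=\tau^2(v^+-w)^2\int_0^1(1-\theta)\,\varphi''\big((1-\tau)x+\tau w_\theta\big)\,\mathrm d\theta\le4^{q+1}\tau^2D(v^+,w).$$
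As $A^+\tau^2=(1+M)\gamma\tau$, condition (5) makes the second bracket of (10) nonpositive.

The first bracket is nonpositive if $e=0$. If $e>0$, then $v^+=4x$ and $z(v^+)\ge Mx$, so it is enough to show that $e(u-Mx)\le\Gamma(g,u)$. Under (b), this follows from (9). Under (a), the inequalities $2^{-q}-4^{-q}\ge q4^{-q}/2\ge\kappa_q$ give
$$\tilde g=\frac{(4x)^{-q}-w^{-q}}{\gamma}\le-\frac{2^{-q}-4^{-q}}{\gamma x^q}\le-(Mx)^{-q},$$
and Lemma 7(i) applies with $\zeta=Mx$. In both cases $\Delta\le0$.

**Step 6. Line 4.** Here $w>2x$, and by Step 4 we may assume (a). Set $\zeta:=Mw/4$ and $\sigma:=\zeta^qg$. Line 1 ensures that $\bar g\le\zeta^{-q}$ and $\zeta\le Mv/4$. Proposition 1 then gives
$$g\le\bar g+(Mv/4)^{-q}\le2\zeta^{-q},$$
so $\sigma\le2$.

Write $\chi$ for $\chi(\sigma)$. If $|\sigma|\le2$, then $|\chi|\le5|\sigma|/4$ and $\chi-\sigma=c\sigma^2$. If $\sigma<-2$, then $\chi-\sigma>1=\chi^2$. In both cases,
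$$|\chi|\le3,\qquad\chi-\sigma\ge c\chi^2/2 .\tag{11}$$

Set $\beta:=\gamma(4/M)^q$. By (a),
$$\beta\le q\,4^{-q}\,2^{-1/q}/384\le1/6 .\tag{12}$$
Line 4 reads $v^+=w(1+\beta\chi)^{-1/q}$, which is well defined because $|\beta\chi|\le1/2$. By (2) and the mean value theorem,
$$D(w,v^+)\le w^{-q}\beta|\chi|\,|v^+-w|\le\frac{2^{1+1/q}}{q}\,w^{1-q}\beta^2\chi^2 .\tag{13}$$

We have $x^+=y$, $\bar M(y-w)=M(x-w)$ and $\bar MD(y,w)\le MD(x,w)$. We apply the second form of (7) with $t=u$ and $t=y$, and then (8) with $t=w$. This yields
$$\Delta\le\gamma\big\{e\,(u-z(w))-\Gamma(g,u)\big\}+(1+\bar M)D(w,v^+).$$

Now $e=\zeta^{-q}(\chi-\sigma)\ge0$. Lemma 7 gives $e(u-\zeta)\le\Gamma(g,u)$, by part (i) if $\sigma<-2$ and by part (ii) otherwise. Also $z(w)\ge2\zeta$ and $1+\bar M\le3M$. Using (11) and (13), we obtain
$$\Delta\le-\gamma e\zeta+3MD(w,v^+)\le Mw^{1-q}\beta\chi^2\Big(-\frac c8+\frac{6\cdot2^{1/q}}{q}\,\beta\Big).$$
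Since $c/8=4^{-q}/64$, the last factor is nonpositive by (12). This completes the induction. ∎

#### 5.2.2 Proofs of Propositions 3 and 4

For Proposition 3, we have $A_0\le1/2$. Set $n:=k+1+k_0=M_k^{q+1}$. Since $1<p<2$,
$$\gamma_k/A_{k+1}=1-(1-1/n)^p\in[1/n,\,2/n].$$
Moreover, $A_{k+1}/n=\eta M_k^q$ and $M_k^q\ge8$. Therefore
$$\gamma_k\le\kappa_qM_k^q,\qquad\frac1n\le\tau_k\le\frac4{M_k^q}\le\frac12,\qquad\gamma_k\tau_k\le4\kappa_q\le4^{-q-1}.$$
Finally, $M_{k+1}/M_k\le1+1/n\le1/(1-\tau_k)$. Thus (5) and (a) hold.

For Proposition 4, condition (b) holds and $A_0=M/2\le J/2$. With $n:=k+1+8M$, we have
$$\gamma_k\le\frac{2A_{k+1}}n=\frac n{64M},\qquad\tau_k\le\frac{4M}n\le\frac12 .$$
Hence $\gamma_k\tau_k\le1/16$, and (5) holds. The stated bound follows because $J\le8M$. ∎

#### 5.2.3 Proof of Theorem 5

**Step 1. The family of functions.** Set
$$T:=N+1,\qquad m:=16\,T^{1/(q+1)},\qquad\delta:=\frac m{16T}=\Big(\frac{16}m\Big)^q\le1 .$$
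For $1\le t\le T$, let $b_t:=m-8t\delta$, which lies in $[m/2,m)$. Define the convex function
$$r(s):=\int_0^s\big((\theta/m)\wedge1\big)^q\,\mathrm d\theta .$$
It satisfies $0<r(s)\le s$ for $s>0$, and $r(2)\le2\delta$.

For $s\le3m$, let
$$\psi(s):=\frac{(s-1)^2}{Tm}+\frac{(s-m)_+^2}{m},$$
and extend $\psi$ by its tangent line beyond $3m$. Set $G(x):=\sum_i\psi(x_i)$. Since $\psi\ge4m$ on $[3m,\infty)$,
$$G(x)\le3m\quad\Longrightarrow\quad\max_ix_i<3m\ \text{ and }\ \sum_i(x_i-1)^2\le3Tm^2 .\tag{14}$$

Given distinct indices $j_1,\dots,j_T$ in $\{1,\dots,d\}$ and a vector $\pi=(\pi_0,\dots,\pi_T)\in[0,1]^{T+1}$, define
$$Q(x,\pi):=\pi_0\big(G(x)-m\big)-\frac m2\pi_0^2+\sum_{t=1}^T\Big\{\pi_t\,(b_t-2x_{j_t})+\Big(\pi_t-\frac{\pi_t^2}2\Big)r(x_{j_t})\Big\},$$
and
$$\Phi(x):=\max\Big\{Q(x,\pi):\ \pi\ge0,\ \sum_{t=0}^T\pi_t\le1\Big\}.$$
By Lemma 8, the function $f:=L\Phi/(C_qm^q)$ satisfies A1. For $t\ge1$ and all $\pi$,
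$$b_t-2x_{j_t}\le\partial_{\pi_t}Q\le b_t-2x_{j_t}+r(x_{j_t})<m-x_{j_t}.\tag{15}$$

Taking $\pi=0$ shows that $\Phi\ge0$. Let $x^\star$ equal $m$ on the indices $j_t$ and $1$ elsewhere. Then $G(x^\star)\le m$, and with (15) this shows that $Q(x^\star,\cdot)$ is nonincreasing in every variable. Hence $\Phi(x^\star)=0$, and A2 holds with
$$R=T\,D(m,1)\le Tm .\tag{16}$$

**Step 2. Information contained in a query.** Let $\Phi_t$ be defined as $\Phi$, with the further constraints $\pi_s=0$ for $s>t$. It depends on the indices only through $j_1,\dots,j_t$. Consider the open set
$$U_t:=\{x:G(x)>3m\}\ \cup\ \{x:|x_{j_s}-1|<\delta\text{ for all }s\ge t\}.$$
We claim that $\Phi=\Phi_t$ and $\Phi\ge m/4$ on $U_t$.

Suppose first that $G(x)>3m$. Then $\partial_{\pi_0}Q>m>\partial_{\pi_s}Q$ for all $s\ge1$ and all $\pi$. Moving mass from $\pi_s$ to $\pi_0$ increases $Q$, so a maximizer has $\pi_s=0$ for all $s\ge1$. The choice $\pi_0=1$ gives $\Phi(x)\ge3m/2$.

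Suppose next that $x$ belongs to the second set. By (15), for all $s>t$ and all $\pi$,
$$\partial_{\pi_t}Q\ge b_t-2-2\delta,\qquad\partial_{\pi_s}Q\le(b_t-8\delta)-2+2\delta+r(2)\le b_t-2-4\delta .$$
Moving mass from $\pi_s$ to $\pi_t$ increases $Q$, so a maximizer has $\pi_s=0$ for all $s>t$. The choice $\pi_t=1$ gives $\Phi(x)\ge m/2-4\ge m/4$. The claim follows.

**Step 3. Random indices.** Draw $(j_1,\dots,j_T)$ uniformly among the tuples of distinct indices, and fix the random seed of the algorithm. We may assume that it makes exactly $N$ queries.

Consider an auxiliary run in which the $t$-th query $X^t$ is answered with the function $L\Phi_t/(C_qm^q)$, and call its output $X^T$. For each $t\le T$, the point $X^t$ depends only on $j_1,\dots,j_{t-1}$.

If $G(X^t)\le3m$, then by (14) at most $3Tm^2/\delta^2=768\,T^3$ coordinates of $X^t$ differ from $1$ by $\delta$ or more. Given $j_1,\dots,j_{t-1}$, each $j_s$ with $s\ge t$ is uniform on at least $d/2$ indices. A union bound over $s$ and $t$ gives
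$$\mathbb P\big(X^t\notin U_t\text{ for some }t\le T\big)\le1536\,T^5/d\le1/2 .$$

On the complementary event, $\Phi$ and $\Phi_t$ agree near $X^t$ for every $t$. By locality and induction on $t$, the auxiliary run then coincides with the run on $f$. Step 2 and (16) give
$$f(\hat x)-f(x^\star)\ge\frac{Lm}{4C_qm^q}\ge\frac{LR}{4C_qm^qT}=\frac{LR}{4\cdot16^q\,C_q\,T^p}.$$
Averaging over the seed shows that, for some fixed tuple of indices, this inequality has probability at least $1/2$. ∎

#### 5.2.4 Proof of Proposition 6

Both $f_\lambda$ and $2Lh-f_\lambda$ are convex. By the first item of Proposition 1, each $\partial_if$ is bounded above on $\mathsf X$. Hence there is $s_0>0$ such that $\partial_if_\lambda(x)<0$ whenever $x_i<s_0$, and the minimization may be restricted to $[s_0,\infty)^d$. On this set $f_\lambda$ is coercive, since $f$ is bounded below and $\varphi(s)/s\to0$ at infinity. So $x_\lambda$ exists.

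We have $f_\lambda(x_\lambda)-\inf f=B_\lambda$, and therefore $\lambda D_h(x_\lambda,x^{\rm init})\le B_\lambda$. If $A_K\ge2L/\lambda$, Theorem 2 gives
$$f(x^K)\le f_\lambda(x^K)\le f_\lambda(x_\lambda)+\lambda D_h(x_\lambda,x^{\rm init})\le\inf f+2B_\lambda .\qquad∎$$

#### 5.2.5 Auxiliary results

**Lemma 7.** *Let $\zeta>0$. The inequality $(\tilde g-g)(u-\zeta)\le\Gamma(g,u)$ holds for all $u>0$ in each of the following cases:*

- *(i) $g\le\tilde g\le-\zeta^{-q}$;*
- *(ii) $g=\zeta^{-q}\sigma$ and $\tilde g=\zeta^{-q}(\sigma+c\sigma^2)$, with $|\sigma|\le2$.*

*Proof.* Since $\tilde g\ge g$ and $\Gamma\ge0$, we may assume that $u>\zeta$.

(i) By (2), $D(\zeta,u)\le\zeta^{-q}(u-\zeta)$. Taking $t=\zeta$ in the definition of $\Gamma$ gives
$$\Gamma(g,u)\ge(-g-\zeta^{-q})(u-\zeta)\ge(\tilde g-g)(u-\zeta).$$

(ii) Set $\theta:=1+2c\sigma$, which lies in $[1/2,3/2]$. On this interval $\varphi''\le q2^{q+1}$. Since $q\le2^q$, we get
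$$D(\theta,1)\le4^q(2c\sigma)^2=c\sigma^2/2 .$$
Taking $t=\theta u$, and using (2) and $u^{-q}\le\zeta^{-q}$, we obtain
$$\Gamma(g,u)\ge u\zeta^{-q}\big\{2c\sigma^2-D(\theta,1)\big\}\ge u\zeta^{-q}c\sigma^2=(\tilde g-g)\,u .\qquad∎$$

**Lemma 8.** *The function $\Phi$ of Section 5.2.3 is convex and differentiable on $\mathsf X$, and $C_qm^qh-\Phi$ is convex.*

*Proof.* For each $\pi$, the function $Q(\cdot,\pi)$ is convex, because $G$ and $r$ are convex and $\pi_t-\pi_t^2/2\ge0$. Hence $\Phi$ is convex.

The function $Q(x,\cdot)$ is concave. Lagrangian duality for the constraint $\sum_t\pi_t\le1$ gives
$$\Phi(x)=\min_{\mu\ge0}\Big\{\mu+H\big(G(x)-m-\mu\big)+\sum_{t=1}^TS_{b_t-\mu}(x_{j_t})\Big\},\tag{17}$$
where
$$H(a):=\max_{\pi\in[0,1]}\Big\{\pi a-\frac m2\pi^2\Big\},\qquad S_b(s):=\max_{\pi\in[0,1]}\Big\{\pi(b-2s)+\Big(\pi-\frac{\pi^2}2\Big)r(s)\Big\}.$$
We have $H'(a)=(a_+/m)\wedge1$. For $\mu\ge m$, all the terms $S_{b_t-\mu}$ vanish and the remaining expression is nondecreasing in $\mu$. We may thus restrict (17) to $\mu\in[0,m]$. Fix such a $\mu$.

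*The terms $S_b$, with $b\le m$.* The function $S_b$ vanishes on $[m,\infty)$. The maximizer $\pi(s)$ is the projection of $(b-2s+r(s))/r(s)$ on $[0,1]$. The derivative $S_b'=-2\pi+(\pi-\pi^2/2)r'$ is locally Lipschitz on $(0,\infty)$. Where $0<\pi<1$, we have $\pi'=(-2+(1-\pi)r')/r$, and elsewhere $\pi'=0$ almost everywhere. Hence, for almost every $s<m$,
$$S_b''(s)\le\frac{r''(s)}2+\frac4{r(s)}=\frac{qs^{q-1}}{2m^q}+\frac{4(q+1)m^q}{s^{q+1}}\le\Big(5+\frac4q\Big)m^q\varphi''(s).$$

*The term $H$.* The function $\psi$ is nonnegative on $\mathbb R$ and its derivative is $(4/m)$-Lipschitz. Therefore $\psi'^2\le8\psi/m$ and $\|\nabla G\|^2\le8G/m$. The second derivative $H''$ is at most $1/m$, and it vanishes at $G(x)-m-\mu$ when $G(x)>3m$.

Along any segment with direction $\xi$, the function $H(G-m-\mu)$ is continuously differentiable and piecewise polynomial. By (14), its second derivative is, at all but finitely many points, at most
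$$\Big(\frac4m+\frac{24}m\Big)\sum_{i:\,x_i\le3m}\xi_i^2\le\frac{84\cdot3^q}q\,m^q\sum_i\varphi''(x_i)\,\xi_i^2 .$$

Since the indices $j_t$ are distinct, these two bounds show that $C_qm^qh$ minus the bracket in (17) is convex for every $\mu\in[0,m]$. Taking the supremum over $\mu$, we find that $C_qm^qh-\Phi$ is convex.

Finally, the subdifferentials of $\Phi$ and of $C_qm^qh-\Phi$ are nonempty and their sum is a singleton. Hence $\Phi$ is differentiable. ∎

## References

Aguirre, J. M. and Ostrovskii, D. M. (2026). Entropy-smooth convex optimization cannot be accelerated. Preprint.

Allen-Zhu, Z. and Orecchia, L. (2019). Nearly linear-time packing and covering LP solvers. *Mathematical Programming* 175.

Auslender, A. and Teboulle, M. (2006). Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization* 16.

Bauschke, H. H., Bolte, J. and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research* 42.

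Birnbaum, B., Devanur, N. R. and Xiao, L. (2011). Distributed algorithms via gradient descent for Fisher markets. *ACM Conference on Electronic Commerce*.

Dragomir, R.-A., Even, M. and Hendrikx, H. (2021). Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. *International Conference on Machine Learning*.

Dragomir, R.-A., Taylor, A. B., d'Aspremont, A. and Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming* 194.

Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31.

Hanzely, F., Richtárik, P. and Xiao, L. (2021). Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Computational Optimization and Applications* 79.

Hazan, E. and Kale, S. (2010). Extracting certainty from uncertainty: regret bounded by variation in costs. *Machine Learning* 80.

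Lu, H., Freund, R. M. and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization* 28.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady* 27.

Teboulle, M. (2018). A simplified view of first order methods for optimization. *Mathematical Programming* 170.

Zhao, R. (2022). The generalized multiplicative gradient method and its convergence rate analysis. Preprint.
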